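# A Spectral Approach to Adaptive Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adaptive test, the next item a user sees depends on her earlier responses. This breaks the standard ways of estimating Rasch item parameters without a model for the users' abilities. In a simple up-and-down test, the conditional likelihood carries no information at all about the spacing between difficulty levels. We show that prior-free estimation is nevertheless possible, at the optimal rate, from three responses per user. Our algorithm is a nonlinear power iteration on an item-item graph and runs in nearly linear time. With $n$ users, $m$ items and $k\ge3$ responses per user, its $\ell_2$ error is $O(m/\sqrt{nk})$ on balanced, well-linked designs that serve harder items after correct answers. No estimator has a better rate, even if the abilities are known. The selection policy must either be known or treat "right, then wrong" like "wrong, then right". In the second case it may be unknown and may depend on the abilities. For other unknown policies that use only the observed data, we bound the error of nonparametric marginal maximum likelihood. We also prove that two responses per user do not suffice.

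## 1 Introduction

Under the Rasch model [17], a user with ability $\theta^*_l$ answers an item with difficulty $\beta^*_i$ correctly with probability

$$\sigma(\theta^*_l-\beta^*_i),\qquad \sigma(x)=1/(1+e^{-x}).\tag{1}$$

A main attraction of the model is that $\beta^*$ can be estimated from short tests without knowing how abilities are distributed. Nguyen and Zhang [15] did so with a Markov chain on the items and proved finite-sample guarantees. Later work obtained entrywise bounds and reached very sparse designs [16, 20, 21].

These guarantees assume that items are assigned independently of the responses. Computerized tests, tutoring platforms and recommendation systems are built to do the opposite. Our running example is the classical *staircase*, or up-and-down, design [6, 13].

> The items are divided into $L$ pools of equal size. Each user has a counter that starts in $\{1,\dots,L\}$, rises by one after a correct answer and falls by one after a wrong answer. The next item is uniform among her unseen items in the pool whose index is nearest to the counter.

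Each established approach has a difficulty with such data.

The first approach is maximum likelihood. Joint estimation of abilities and difficulties is inconsistent for short tests even without adaptivity [1]. Marginal maximum likelihood can ignore a policy that uses only observed data [14], but in its usual form it needs the right family of ability distributions.

The second approach is conditional maximum likelihood. Its standard form fails under response-dependent routing [7, 9]. It can be repaired for multistage tests, which adapt between blocks of items [18, 22]. When a test adapts after every item, even the repaired likelihood can be flat in the directions that link easy items to hard ones (Proposition 3.4).

The third approach, which includes the spectral method, counts users who get one item right and another wrong. Adaptivity censors these counts. In a staircase, two consecutive items from different pools are never answered with the higher one right and the lower one wrong, whatever $\beta^*$ is.

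**Our Contributions:** We show that the Rasch model keeps its independence of the ability distribution under item-by-item adaptation.

- In Section 2 we give a spectral estimator for adaptive data. It undoes the censoring with weights that involve no ability parameter.
- In Section 3.1 we prove global convergence and finite-sample $\ell_2$ and entrywise bounds for every $k\ge3$. To our knowledge, these are the first prior-free guarantees for tests of fixed length that adapt after every item.
- In Section 3.2 we show that both rates are minimax optimal. We also give three nearby settings, including $k=2$, in which consistent estimation is impossible.
- In Section 4 we treat arbitrary unknown policies that use only the observed data, including deterministic ones.

### 1.1 Notations and Problem Formulation

There are $m\ge2$ items and $n$ users, tested one after another with $k$ items each. All $\theta^*_l$ and $\beta^*_i$ lie in $[-B,B]$ for a known $B\ge1$ and are otherwise arbitrary. Put $w^*_i=e^{\beta^*_i}$.

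At *step* $s=(l,t)$, a *policy* draws the $t$-th item $a_s$ of user $l$. Its selection probabilities may depend on the user, on the true parameters, and on all earlier items and responses of all users. Let $\mathcal F_s$ be the history up to and including the choice of $a_s$. Given $\mathcal F_s$, the response follows (1). When the user is clear from context, we write $p_i=\sigma(\theta^*_l-\beta^*_i)$.

Difficulties are defined only up to a common shift. For a positive probability vector $\mu$ on the items, let

$$\|x\|_\mu^2=\sum_i\mu_ix_i^2,\qquad \operatorname{dist}_\mu(\beta,\beta^*)=\min_{z\in\mathbb R}\|\beta-\beta^*-z\mathbf 1\|_\mu .$$

For uniform $\mu$ and centered vectors, this distance is $\|\beta-\beta^*\|_2/\sqrt m$. We write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. Inequalities between matrices are entrywise.

## 2 The Spectral Estimator

The estimator of [15] rests on the reversibility relation

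$$w^*_a\,p_a(1-p_c)=w^*_c\,p_c(1-p_a).\tag{2}$$

We apply it to items $a,c$ that are served *two steps apart*. A right and a wrong answer to $a$ lead to different parts of the item bank. The response pairs $10$ and $01$, however, lead back to similar items.

The obstacle is that reaching $c$ requires a particular response to the middle item $b$, and the probability of that response depends on the unknown ability. Relation (2), applied to $b$ and $c$, removes this probability:

$$(1-p_b)\Big[(1-p_c)+\frac{w^*_c}{w^*_b}p_c\Big]=1-p_c,\qquad p_b\Big[p_c+\frac{w^*_b}{w^*_c}(1-p_c)\Big]=p_c.\tag{3}$$

Identities of the form (3) are known from dynamic logit models in econometrics [4, 10, 12].

A step $s=(l,t)$ with $t\le k-2$ starts a *window*, consisting of three consecutive items $(a,b,c)$ and their response pattern. We say that $a$ *heads* the window. There are $W=n(k-2)$ windows, and $N_a$ of them are headed by $a$.

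Let $J^{10}_s(b,c)$ be the probability that the policy, continuing from $\mathcal F_s$, serves $b$ and then $c$ when it is fed the responses $1,0$. Let $J^{10}_s(c)$ be its marginal. Define $J^{01}_s$ likewise, and put

$$o_s(c)=\min\{J_s^{10}(c),J_s^{01}(c)\}.$$

A window whose first two responses are $x\in\{10,01\}$ gets weight $\omega_s=o_s(c)/J^x_s(c)\in[0,1]$. Other windows get weight $0$.

The policy *commutes* if $J_s^{10}(c)=J_s^{01}(c)$ for all $s$ and $c$. Then every window beginning with $10$ or $01$ has weight $1$, and nothing else about the policy needs to be known. Staircases commute. So does any rule that draws each item from a distribution determined by the user, the step number and her current score. If the policy does not commute, we assume until Section 4 that it is known.

For a positive vector $w$, define the following sums over the windows headed by $a$:

$$\begin{aligned}
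\mathrm{Out}_a(w)&=\sum_{s:\,a_s=a}\omega_s\Big(\mathbb 1\{100\}+\frac{w_c}{w_b}\,\mathbb 1\{101\}\Big),\\
\mathrm{In}_a(w)&=\sum_{s:\,a_s=a}\omega_s\big(w_c\,\mathbb 1\{011\}+w_b\,\mathbb 1\{010\}\big).
\end{aligned}\tag{4}$$

The equations $w_a\mathrm{Out}_a(w)=\mathrm{In}_a(w)$ replace the stationarity equations of [15]. They are nonlinear, because the transition rates now depend on $w$. Let $M=2e^{2B}$, and let $\operatorname{clip}$ denote projection onto $[1/M,M]$. A ratio with zero denominator is sent to $M$.

> **Algorithm 1: Adaptive Spectral Estimator**
>
> **Input:** The windows and their weights. **Output:** An estimate $\hat\beta$.
>
> 1. Set $w=\mathbf 1$ and $T=\lceil\log^2(2+W/m)\rceil$.
> 2. Repeat $T$ times, for all $a$ simultaneously:
> $$w_a\leftarrow\tfrac12w_a+\tfrac12\operatorname{clip}\big(\mathrm{In}_a(w)/\mathrm{Out}_a(w)\big).$$
> 3. Call the result $\hat w$, and return $\hat\beta=\log\hat w$, centered.

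Each iteration takes $O(W+m)$ operations.

To see why the iteration works, let $\mathrm{Out}^*_a$ and $\mathrm{In}^*_a$ be the sums (4) with each term replaced by its conditional expectation given $\mathcal F_s$. Put

$$D_a=\sum_{s:\,a_s=a}\sum_co_s(c)\,p_a(1-p_c).$$

When $D_a>0$, draw $(s,c)$ with probability proportional to its term in this sum. Then draw $b^+\sim J_s^{10}(\cdot\mid c)$ and $b^-\sim J_s^{01}(\cdot\mid c)$. Write $\mathbb P_a$ and $\mathbb E_a$ for this experiment. The *idealized Markov chain* is

$$K(a,j)=\mathbb E_a\big[p_{b^+}\mathbb 1\{b^+=j\}+(1-p_{b^-})\mathbb 1\{b^-=j\}+(p_{b^-}-p_{b^+})\mathbb 1\{c=j\}\big].\tag{5}$$

Its rows sum to one. Its entries are nonnegative under the following condition.

**(M)** $\ \mathbb E_a[(p_{b^-}-p_{b^+})\mathbb 1\{c=j\}]\ge0$ for all $a,j$.

Condition (M) says that the test adapts in the usual direction. On average, the item after a right answer is no easier than the item after a wrong one. Non-adaptive designs satisfy it with equality.

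**Proposition 2.1.** *Suppose that all $D_a>0$ and (M) holds. For a positive vector $w$, put $r_i=w_i/w_i^*$. There is a stochastic matrix $K_r\ge(\min r/\max r)^2K$ such that*

$$\mathrm{In}^*_a(w)/\mathrm{Out}^*_a(w)=w^*_a\,(K_rr)_a\qquad\text{for all }a.$$

So the idealized update replaces each relative error by an average of relative errors, however far $w$ is from the truth. If $K$ mixes, repeated averaging makes $r$ constant, and $w$ becomes proportional to $w^*$.

## 3 Theoretical Analysis

### 3.1 Finite Sample Error Guarantees

**Sampling Model:** We do not prescribe a distribution for the design. Fix a positive probability vector $\mu$ of exposure rates, a number $\kappa\ge1$ and an integer $\tau\ge1$. The design is *regular* if the following hold.

- **(R1) Exposure.** $N_a\le\kappa W\mu_a$ and $D_a\ge W\mu_a/\kappa$ for all $a$.
- **(R2) Spread.** Under each $\mathbb P_a$, each of $b^+,b^-,c$ equals $j$ with probability at most $\kappa\mu_j$.
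- **(R3) Linkage.** With $Q=(I+K)/2$, we have $\sum_j\min\{Q^\tau(a,j),Q^\tau(a',j)\}\ge1/\kappa$ for all $a,a'$.

For a commuting policy, $D_a$ is of order $N_a$, so (R1) only describes how often items are served. The items that follow a right answer may be disjoint from those that follow a wrong one.

Since the policy may react to the data, these conditions are events. In the upper bounds, $C$ denotes a constant that depends only on $B,\kappa,\tau$ and may change from line to line.

**Theorem 3.1.** *Let $k\ge3$ and $0\le u\le\sqrt{mW}$. Outside an event of probability at most $e^{-u}$, if the design is regular and satisfies (M), then the output of Algorithm 1 obeys*

$$\operatorname{dist}_\mu(\hat\beta,\beta^*)\le C\sqrt{\frac{m+u}{W}}.$$

For uniform $\mu$, centered $\beta^*$ and $u\le m$, this gives $\|\hat\beta-\beta^*\|_2\le Cm/\sqrt{nk}$. With $k=mp$, it is the rate $\sqrt{m/(np)}$ that [15] obtains for independent sampling with $mp\gtrsim\log n$ and $np^2\gtrsim\log m$.

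One more update, on fresh users, controls each item separately.

**Theorem 3.2.** *In the setting of Theorem 3.1, test $n$ further users. Form their sums $\mathrm{In}',\mathrm{Out}'$ as in (4), and set $\tilde\beta_a=\log\operatorname{clip}(\mathrm{In}'_a(\hat w)/\mathrm{Out}'_a(\hat w))$. The following holds outside an event of probability at most $2e^{-u}$. If the first batch is regular and satisfies (M), and the second satisfies (R1) and (R2), then for some $z$ and all $a$,*

$$|\tilde\beta_a-\beta^*_a-z|\le C\sqrt{\frac{\log m+u}{W\mu_a}}+C\sqrt{\frac{m+u}{W}}.$$

For staircases, the hypotheses reduce to an ordering of the pools and to counts that can be read from the data.

**Corollary 3.3.** *Consider a staircase with $k\ge3$ and at least $4k$ items per pool, in which no item is easier than an item of a lower pool. Suppose that each item heads at most $\kappa_0W/m$ windows. Suppose also that it heads at least $W/(\kappa_0m)$ windows that start with the counter in $\{1,\dots,L\}$. Then (M) holds and the design is regular, with uniform $\mu$ and with $\kappa,\tau$ depending only on $B,L,\kappa_0$.*

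*If $k,L$ are fixed and $n/L$ users start in each pool, then the count conditions hold for a constant $\kappa_0$ with probability at least $1-2me^{-n/(8m)}$. In particular, Algorithm 1 is consistent for fixed $m$ and $k=3$.*

### 3.2 Lower Bounds

We first show that conditioning cannot achieve Corollary 3.3.

**Proposition 3.4.** *Consider a staircase with $k<L$. Condition a user's record on her starting pool, the set of items she saw and her total score. The resulting law is unchanged when an arbitrary constant is added to the difficulties in each pool.*

Next, the rates of Theorems 3.1 and 3.2 for uniform $\mu$ cannot be improved by any choice of policy.

**Theorem 3.5.** *Fix any policy that does not depend on $\beta^*$, and suppose that the abilities are known. For a universal $c_0>0$, every estimator satisfies*

$$\sup_{\beta^*}\mathbb E\min_z\|\hat\beta-\beta^*-z\mathbf 1\|_2^2\ge c_0\,m\min\Big\{1,\frac m{nk}\Big\},$$

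$$\sup_{\beta^*}\mathbb E\min_z\|\hat\beta-\beta^*-z\mathbf 1\|_\infty^2\ge c_0\min\Big\{1,\frac{m\log m}{nk}\Big\}.$$

Our method uses three responses, some information about the policy, and routes that meet again. None of these can simply be dropped.

**Theorem 3.6.** *In each setting below there are two difficulty vectors, not related by a shift, with the following property. Under suitable distributions of the users' nuisance parameters, they give the data the same law for every $n$. Hence no estimator is uniformly consistent.*

*(a) A staircase with $k=2$, $L\ge2$ and known starting pools.*

*(b) Any $k<m$, with no repeated items, when each user has her own unknown policy from a given nonempty open set of single-user policies.*

*(c) Any $k$, with a known deterministic policy, common to all users, that never serves the same item after two different histories of a user.*

Part (b) adapts to item banks a non-identification result of Bonhomme, Dano and Graham [3].

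## 4 Practical Implementation Aspects

**Computing the Weights:** For a known policy, $J_s^{10}$ and $J_s^{01}$ are obtained by running the selection rule on the two hypothetical response pairs. This uses only the test log and requires no change to the test.

**Unknown Policies That Do Not Commute:** By Theorem 3.6(b), another assumption is needed here. In this section the abilities are independent draws from an unknown distribution $G^*$ on $[-B,B]$, and the policy depends on them only through the observed data. Let $(\hat\beta,\hat G)$ be the Kiefer–Wolfowitz estimator [11]. It maximizes

$$\prod_{l=1}^n\int\prod_{t=1}^k\sigma\big((2X_{l,t}-1)(\theta-\beta_{a_{l,t}})\big)\,dG(\theta)$$

over $\beta\in[-B,B]^m$ and all distributions $G$ on $[-B,B]$, where $X_{l,t}$ are the responses. It does not use the policy. We analyze it by extending the averaging argument to routes of any length.

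A *bridge* at step $s=(l,t)$ is a triple $(x,P^0,P^1)$. Here $x\in[-B,B]$, and $P^y$ is a sequence of between $1$ and $k-t$ items that follows response $y$ to $a_s$. Along both sequences, an item $b$ is answered correctly exactly when $\beta^*_b<x$. The *defect* of the bridge is

$$\sum_{y=0}^1\ \prod_{b\in P^y}\big(1-e^{-|\beta^*_b-x|}\big).$$

It is zero when both routes reach an item of difficulty $x$.

Fix $1\le k_0<k$. For each step with $t\le k_0$, choose a measure $\nu_s$ on bridges, determined by $\mathcal F_s$ and $(\beta^*,G^*)$. These measures appear only in the analysis. We require them to be *dominated by the policy*, in the following sense. Take any $y$, any $j$ items and any $j-1$ responses between them. The mass of bridges whose route $P^y$ begins that way must be at most the product of the $j$ corresponding selection probabilities.

The regularity conditions now refer to these measures:

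- $W=nk_0$, and $N_a$ counts the steps with $t\le k_0$ and $a_s=a$.
- $D_a$ is the total mass of $\sum_{s:a_s=a}\nu_s$, and $\mathbb P_a$ is this measure normalized.
- (R2) is imposed on the $j$-th item of $P^y$, for every $j$ and $y$.
- $K(a,\cdot)$ is the law under $\mathbb P_a$ of the first item of $P^y$, with $y$ chosen by a fair coin.

Let $\chi_a$ be the mean defect under $\mathbb P_a$. Condition (M) is not needed.

**Theorem 4.1.** *Let $H=(m+k+\log n)\log(nk)$ and $u\ge0$. Outside an event of probability at most $2e^{-u}$, if (R1)–(R3) hold, then*

$$\operatorname{dist}_\mu(\hat\beta,\beta^*)\le C\sqrt{\frac{H+u}{W}}+C\|\chi\|_\mu.$$

For a deterministic test, there is a bridge of zero defect whenever some item $c$ has the following property. After either answer to $a_s$, a user who solves exactly the items easier than $c$ is eventually served $c$.

Consider a fixed bank and a policy common to all users. Suppose that every item starts such a bridge with positive probability, and that some item can be reached from all others in the resulting chain. By the law of large numbers, (R1)–(R3) hold for suitable constants with probability tending to one. Hence $\beta^*$ is identified up to a shift and is estimated at rate $n^{-1/2}\log n$.

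For a general policy, one can take $x=0$ and $k_0=\lfloor k/2\rfloor$, and let the policy generate both routes to the end of the test. This gives $\chi_a\le2(1-e^{-2B})^{k/2}$.

## 5 Related Works

The closest finite-sample results [15, 16, 20, 21] concern non-adaptive assignment. The closest prior-free methods for adaptive data are the conditional likelihoods of Zwitser and Maris [22] and of Steinfeld and Robitzsch [18]. They compare records with the same item set, whereas our equations compare records with different item sets. This is how we avoid the obstruction in Proposition 3.4.

Eliminating an individual effect through moment conditions is called functional differencing [2]; see [5] for a recent account. Kitazawa [12], Honoré and Weidner [10] and Dano [4] developed such conditions for dynamic logit models with finitely many coefficients. The weights in (3) are the transition functions of that literature. The new ingredients here are the pairing of the routes $10$ and $01$, the averaging representation that gives global convergence with a growing number of items, and its extension to bridges. The likelihood step in Theorem 4.1 uses standard ideas [8, 19].

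## 6 Ethical Considerations

Adaptive tests inform decisions about students and patients. Removing the ability prior removes one source of error for populations that it describes poorly. Our guarantees still assume that the Rasch model fits all users and that ability is constant during a test. Both assumptions should be checked before the estimates are used.

## 7 Conclusion

Item difficulties can be estimated from short, fully adaptive tests, at the optimal rate and without a model for the abilities.

Several questions remain. Our design conditions are sufficient, and we do not characterize all identifiable designs. Theorem 3.1 does not cover items served only in the last two positions. The constants in our proofs grow exponentially with $\tau$. Theorem 4.1 loses logarithmic factors, and we give no efficient algorithm for its estimator.

## A Proofs of Upper Bounds

**Proofs overview:** We compute the idealized update and show that repeated averaging tolerates small entrywise errors. We then bound the sampling noise in $\|\cdot\|_\mu$, uniformly in $w$. Condition (R2) joins the two bounds, because one update turns an error that is small in $\|\cdot\|_\mu$ into one that is small in every entry.

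### A.1 The idealized update

**Proof of Proposition 2.1.** Fix a window headed by $a$. The conditional mean of its term in $\mathrm{Out}_a(w)$ is

$$\sum_{b,c}o_s(c)J_s^{10}(b\mid c)\;p_a(1-p_b)\Big[1-p_c+\frac{w_c}{w_b}p_c\Big].$$

By (2), $(w_c/w_b)(1-p_b)p_c=(r_c/r_b)p_b(1-p_c)$. Summing over windows gives

$$\mathrm{Out}^*_a(w)=D_aV_a(r),\qquad V_a(r)=\mathbb E_a\Big[1-p_{b^+}+p_{b^+}\frac{r_c}{r_{b^+}}\Big].$$

The conditional mean of the term in $\mathrm{In}_a(w)$ is

$$\sum_{b,c}o_s(c)J_s^{01}(b\mid c)\;(1-p_a)p_b\big[w_cp_c+w_b(1-p_c)\big].$$

By (2), $(1-p_a)w_jp_j=w_a^*r_jp_a(1-p_j)$ for $j=b,c$. Therefore

$$\mathrm{In}^*_a(w)=D_aw_a^*U_a(r),\qquad U_a(r)=\mathbb E_a\big[p_{b^-}r_c+(1-p_{b^-})r_{b^-}\big].$$

Now define

$$K_r(a,j)=\frac1{V_a(r)}\mathbb E_a\Big[p_{b^+}\frac{r_c}{r_{b^+}}\mathbb 1\{b^+=j\}+(1-p_{b^-})\mathbb 1\{b^-=j\}+(p_{b^-}-p_{b^+})\mathbb 1\{c=j\}\Big].$$

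Direct summation gives $\sum_jK_r(a,j)=1$ and $\sum_jK_r(a,j)r_j=U_a(r)/V_a(r)$. By (M), each of the three terms has nonnegative expectation. Finally, $r_c/r_{b^+}$ and $1/V_a(r)$ are both at least $\min r/\max r$. Comparison with (5) finishes the proof. ∎

**Lemma A.1.** *Suppose that $K$ is stochastic and satisfies (R3). Let $Q_t\ge\eta Q$ be stochastic matrices, where $\eta>0$, and put $\alpha=\eta^\tau/\kappa$. If $f^{t+1}=Q_tf^t+v^t$ with $\|v^t\|_\infty\le\epsilon$, then*

$$\operatorname{osc}(f^t)\le(1-\alpha)^{\lfloor t/\tau\rfloor}\operatorname{osc}(f^0)+2\tau\epsilon/\alpha.$$

**Proof.** A stochastic matrix does not increase the oscillation. A product of $\tau$ of the matrices $Q_t$ dominates $\eta^\tau Q^\tau$, so any two of its rows share mass at least $\alpha$. Such a product therefore multiplies the oscillation by at most $1-\alpha$. Expand the recursion, and use $\operatorname{osc}(v^t)\le2\epsilon$ and $\sum_{j\ge0}(1-\alpha)^{\lfloor j/\tau\rfloor}=\tau/\alpha$. ∎

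### A.2 Bounding the sampling error

Put

$$\Delta_a(w)=\frac{|\mathrm{In}_a(w)-\mathrm{In}^*_a(w)|+|\mathrm{Out}_a(w)-\mathrm{Out}^*_a(w)|}{W\mu_a}.$$

**Lemma A.2.** *For each statement below, the probability that (R1) holds and the statement fails is at most $e^{-u}$.*

*(i) $\|\Delta(w)\|_\mu\le C\sqrt{(m+u)/W}$ simultaneously for all $w\in[1/M,M]^m$.*

*(ii) For a fixed $w\in[1/M,M]^m$, $\Delta_a(w)\le C\sqrt{(\log m+u)/(W\mu_a)}$ for all $a$.*

**Proof.** In (4), replace $1/w_b$ by a separate variable $v_b\in[1/M,M]$. Fix $w,v$ and one of the two sums. Let $\xi_s$ be the term of window $s$ minus its conditional mean, so that $|\xi_s|\le M^2$. Put $Z_a=\sum_{s:a_s=a}\xi_s$.

Divide the windows into three classes according to $t\bmod3$. Windows in one class do not overlap, so their $\xi_s$ are martingale differences. Let $y_s$ be $\mathcal F_s$-measurable coefficients. The exponential supermartingale behind Azuma's inequality, applied in each class, gives

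$$\Pr\Big(\Big|\sum_sy_s\xi_s\Big|\ge\lambda,\ \sum_sy_s^2\le S\Big)\le6\exp\Big(-\frac{\lambda^2}{18M^4S}\Big).\tag{6}$$

For (ii), take $y_s=\mathbb 1\{a_s=a\}$ and $S=\kappa W\mu_a$. Then use a union bound over the items and the two sums.

For (i), let $x$ be a unit vector and take $y_s=x_{a_s}/\sqrt{\mu_{a_s}}$. Under (R1), $\sum_sy_s^2\le\kappa W$. The vector $(Z_a/\sqrt{\mu_a})_a$ is affine in each of $w$ and $v$ separately. Its Euclidean norm is therefore maximized at one of the $4^m$ vertices of $[1/M,M]^{2m}$. That norm is at most twice the largest inner product with a point of a $1/2$-net of the unit sphere, and there is such a net of size at most $5^m$. A union bound in (6) gives

$$\sup_{w,v}\Big(\sum_aZ_a^2/\mu_a\Big)^{1/2}\le C\sqrt{W(m+u)}$$

for both sums. Dividing by $W$ proves (i). ∎

For $r_i=w_i/w^*_i$, write

$$\Psi(r)_a=\frac{\operatorname{clip}(\mathrm{In}_a(w)/\mathrm{Out}_a(w))}{w_a^*},\qquad\Phi(r)_a=\frac{U_a(r)}{V_a(r)}.$$

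Let $\mathcal I=[e^{-B}/2,\,2e^B]$.

**Lemma A.3.** *Assume (R1) and (R2). If $w\in[1/M,M]^m$ and $f,\Phi(f)\in\mathcal I^m$, then*

$$|\Psi(r)_a-\Phi(f)_a|\le C\|r-f\|_\mu+C\Delta_a(w)\qquad\text{for all }a.$$

**Proof.** The entries of $r$ and $f$ lie between positive constants. By (R2),

$$|U_a(r)-U_a(f)|+|V_a(r)-V_a(f)|\le C\sum_j\mu_j|r_j-f_j|\le C\|r-f\|_\mu.$$

Put $x=w_a^*U_a(f)$, $y=V_a(f)$, $x'=\mathrm{In}_a(w)/D_a$ and $y'=\mathrm{Out}_a(w)/D_a$. The last display and (R1) give

$$|x-x'|+|y-y'|\le C\|r-f\|_\mu+C\Delta_a(w).$$

We also have $y\ge1/C$ and $x/y\in[1/M,M]$. It remains to check that

$$|\operatorname{clip}(x'/y')-x/y|\le2\big(|x-x'|+M|y-y'|\big)/y.$$

If $|y-y'|\le y/2$, this holds even before clipping. Otherwise the right side exceeds $M$, which bounds the left side. ∎

### A.3 Putting it all together

**Proof of Theorem 3.1.** The output is bounded, so we may assume that $W/m$ exceeds a large constant. Put $\epsilon=\sqrt{(m+u)/W}$. Since $u\le\sqrt{mW}$, we have $\epsilon^2\le2\sqrt{m/W}$. We may therefore assume that $\epsilon T$ is smaller than any given positive constant. Work on the event of Lemma A.2(i).

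The iterates $w^t$ stay in $[1/M,M]^m$. Their relative errors satisfy $r^{t+1}=(r^t+\Psi(r^t))/2$, with $r^0\in[e^{-B},e^B]^m$.

We construct a decomposition $r^t=f^t+g^t$, starting from $f^0=r^0$ and $g^0=0$. Suppose that $f^t\in\mathcal I^m$. By Proposition 2.1, $\Phi(f^t)=K_{f^t}f^t\in\mathcal I^m$. By Lemma A.3, we can write

$$\Psi(r^t)=K_{f^t}f^t+v^t+e^t,\qquad\|v^t\|_\infty\le C\|g^t\|_\mu,\qquad|e^t_a|\le C\Delta_a(w^t).$$

Set

$$f^{t+1}=\tfrac12(I+K_{f^t})f^t+\tfrac12v^t,\qquad g^{t+1}=\tfrac12(g^t+e^t).$$

Lemma A.2(i) gives $\|e^t\|_\mu\le C\epsilon$. Hence $\|g^t\|_\mu\le C\epsilon$ and $\|v^t\|_\infty\le C\epsilon$, with constants that do not depend on $t$. Each step thus enlarges the range of $f^t$ by at most $C\epsilon$ at either end. As $C\epsilon T\le e^{-B}/2$, we have $f^t\in\mathcal I^m$ for all $t\le T$, and the construction can be carried through.

On $\mathcal I^m$ we have $K_f\ge K/(16e^{4B})$. Lemma A.1 gives

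$$\operatorname{osc}(f^T)\le Ce^{-T/C}+C\epsilon\le C\epsilon.$$

With $\rho=f^T_1\in\mathcal I$, it follows that

$$\|r^T-\rho\mathbf 1\|_\mu\le C\epsilon.\tag{7}$$

The logarithm is Lipschitz on the range of these numbers, which proves the theorem. ∎

**Proof of Theorem 3.2.** Condition on the first batch. Then $\hat w$ is fixed, so Lemma A.2(ii) applies to the second batch. Apply Lemma A.3 to that batch with $f=\rho\mathbf 1$, noting that $\Phi(\rho\mathbf 1)=\rho\mathbf 1$. Use (7), take logarithms and set $z=\log\rho$. ∎

**Proof of Corollary 3.3.** After either $10$ or $01$, the counter returns to its value at the start of the window. By symmetry, $c$ is then uniform on the items of that pool that were unseen at $\mathcal F_s$. So the policy commutes.

The factor $p_a(1-p_c)$ lies between positive constants. Hence $D_a$ is of order $N_a$, which gives (R1). At most a quarter of any pool has been seen, so every selection probability is at most $4L/(3m)$. This gives (R2).

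If $b^+$ and $b^-$ come from different pools, then $p_{b^-}\ge p_{b^+}$. If they come from the same pool, then $J_s^{10}=J_s^{01}$. This gives (M).

For (R3), let $a$ lie in pool $j$. In (5), keep only the second term, and only windows that start with the counter in $\{1,\dots,L\}$. This shows that $K(a,\cdot)\ge\eta\,\zeta_a$ for a constant $\eta>0$. Here $\zeta_a$ is a probability vector on pool $\max\{j-1,1\}$, with entries at most $4L/(3m)$. After $L$ steps of the chain $(\zeta_a)_a$, every starting item leads to a law on pool $1$ with the same bound on its entries. Two such laws share mass at least $2-4/3$. So any two rows of $Q^L$ share mass at least $\frac23(\eta/2)^L$.

For the last claim, note that users are independent and that each contributes at most one window headed by $a$. The number of users whose first item is $a$ has mean $n/m$, and $\mathbb EN_a\le4LW/(3m)$. Chernoff's bounds give the claim with $\kappa_0=\max\{2k,3L\}$. ∎

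## B Proofs of Lower Bounds

**Proof of Proposition 3.4.** Given the item set and the score, the probability of a record is proportional to its selection probabilities times $\exp(-\sum_{i\text{ correct}}\beta_i^*)$. It suffices to show that the conditioning determines the number of correct answers in each pool.

Since $k<L$, the user misses an end pool. By symmetry, say it is pool $1$. Let $u_j$ and $d_j$ count her right and wrong answers in pool $j$. Then $u_1=0$, and all sums $u_j+d_j$ are known.

For $1\le j\le L-2$, the difference $u_j-d_{j+1}$ is the net number of moves of the counter from $j$ to $j+1$. This is determined by the initial and final values of the counter, and hence by the starting pool and the score. Induction determines $u_1,\dots,u_{L-1}$, and the score determines $u_L$. ∎

**Proof of Theorem 3.5.** Form $J=\lfloor m/2\rfloor$ disjoint pairs of items. Give each pair the difficulties $\pm(\eta,-\eta)$ with independent uniform signs, where $\eta\le1$. Give any remaining item difficulty $0$. An estimator that orders a pair wrongly has error at least $\eta$ on one of its two items, whatever the shift $z$.

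The selection probabilities do not depend on the signs, and the rest of the likelihood factorizes over pairs. So the signs are independent given the data. Let $\Lambda_j$ be the posterior log-odds of sign $j$. Any guess of this sign is wrong with posterior probability at least $e^{-|\Lambda_j|}/2$.

Given the signs, each response to pair $j$ adds a term to $\Lambda_j$. Its conditional mean is at most $\eta^2/2$ in absolute value, and its conditional variance is at most $\eta^2$. There are $nk$ responses in total. With $v=\eta^2nk/J$, the Cauchy–Schwarz inequality gives

$$\frac1J\sum_j\mathbb E|\Lambda_j|\le v/2+\sqrt v.$$

For the first bound, take $\eta^2=\min\{1,J/(nk)\}$. By Jensen's inequality, the expected number of wrongly ordered pairs is at least $Je^{-3/2}/2$.

For bounded $m$, the second bound follows from the first. For large $m$, take $\eta^2=\min\{1,J\log J/(10nk)\}$, so that $v/2+\sqrt v\le(\log J)/8$. Apply Markov's inequality twice. With probability at least $1/2$, at least half of the pairs have $|\Lambda_j|\le(\log J)/2$. On this event, the posterior probability of ordering every pair correctly is at most $e^{-\sqrt J/4}$. ∎

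**Proof of Theorem 3.6.** Let $P_{\beta,\zeta}$ be the law of one user's outcome, on a set of $R$ points, where $\zeta$ is her nuisance parameter. Suppose that for some $\beta\in(-B,B)^m$ these laws span $\mathbb R^R$.

Choose $\zeta_1,\dots,\zeta_R$ so that the matrix $A(\beta)$ with columns $P_{\beta,\zeta_j}$ is invertible. For $\beta'$ near $\beta$, the vector $A(\beta')^{-1}A(\beta)\mathbf 1/R$ is positive by continuity. It sums to one because the columns of both matrices do. So a mixture of the laws $P_{\beta',\zeta_j}$ equals the uniform mixture of the laws $P_{\beta,\zeta_j}$. Drawing the nuisance parameters independently across users then proves the theorem.

It remains to check the spanning property. We regard $p_i=e^\theta/(e^\theta+w_i)$ as a rational function of $e^\theta$.

(a) Take $\beta$ and $\beta'$ constant on pools and strictly increasing across them. Given the two responses, the law of the items involves no parameter, so we may take the responses as the outcome. Fix a starting pool. The four outcome probabilities span the same space as

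$$1,\qquad p_a,\qquad p_ap_{b^+},\qquad(1-p_a)p_{b^-}.$$

Since $b^+$ and $b^-$ have different difficulties, each of the last two functions has a pole, or an order of pole, that the other three lack. The four functions are therefore linearly independent. Apply the argument above to each starting pool.

(b) Take distinct difficulties, and let $\zeta$ consist of the ability and the policy. Suppose that a function $\varphi$ of the record has mean zero for every $\zeta$. Its mean is a polynomial in the selection probabilities, so it vanishes for all policies.

Fix a history $h$ of length $k-1$ and two unseen items $i,j$. Compare two deterministic policies that can produce $h$ and differ only in serving $i$ or $j$ after it. For all $\theta$,

$$\varphi(h,i,0)(1-p_i)+\varphi(h,i,1)p_i=\varphi(h,j,0)(1-p_j)+\varphi(h,j,1)p_j.$$

Since $1,p_i,p_j$ are linearly independent, the four values of $\varphi$ agree. So $\varphi$ does not depend on the last step. By induction it is constant, and hence zero.

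(c) Take distinct difficulties, and suppose that $\varphi$ has mean zero for all $\theta$. Let $i$ be the item served after a history $h$ of length $k-1$. Only the two extensions of $h$ contribute a pole at $e^\theta=-w_i$, and the probability of $h$ is finite and nonzero there. Hence $\varphi(h,i,0)=\varphi(h,i,1)$. Induction again gives $\varphi=0$. ∎

## C Proofs of Results in Section 4

For a pair $(\beta,G)$ and a user's history $h$, let $G_h$ be the posterior law of her ability. The predicted probability of a correct answer to $b$ is $\int\sigma(\theta-\beta_b)\,dG_h$. Let $q_s$ and $q'_s$ be the predictions at step $s$ under the truth and under a candidate $(\beta',G')$, and put $d_s=|q_s-q_s'|$.

Since the policy uses only observed data, $q_s$ is the true success probability given $\mathcal F_s$. We write $s+j$ for the step of the same user $j$ positions later, with $d_{s+j}=0$ beyond the end of her test. Put $\gamma=1-e^{-2B}$ and

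$$R_s=\sum_{j\ge0}\gamma^j\,\mathbb E[d_{s+j}\mid\mathcal F_s],$$

where the candidate is held fixed in the expectation.

**Lemma C.1.** *With probability at least $1-2e^{-u}$, there is a candidate $(\beta',G')$ in the parameter space with $\|\beta'-\hat\beta\|_\infty\le1/(nk)$ and $\sum_sR_s^2\le C(H+u)$.*

**Proof.** We first construct a finite set of candidates. As a function of $\theta$, the probability of a user's responses is at least $e^{-Ck}$ on $[-B,B]$. It is analytic and bounded by $1$ on the strip $|\operatorname{Im}\theta|\le\pi/2$. So a polynomial of degree $D$ approximates it on $[-B,B]$ to within $Ce^{-D/C}$.

Take $D$ to be a large multiple of $k+\log n$. By Carathéodory's theorem, any $G$ shares its first $D$ moments with a distribution on at most $D+1$ atoms. Round these atoms and $\beta$ to a grid of mesh $1/(nk)$. Round each weight up to a power of $1+1/n$ that is at least $e^{-Ck}/(nD)$, and renormalize.

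Each operation changes a user's log-likelihood by $O(1/n)$. We obtain a deterministic set of at most $e^{CH}$ candidates. Let $\Lambda$ denote a candidate's likelihood ratio against the truth. The candidate obtained from the maximizer $(\hat\beta,\hat G)$ has $\log\Lambda\ge-C$.

For a fixed candidate, the square root of the likelihood ratio of response $s$ has conditional mean at most $1-d_s^2/2$. Hence

$$\mathbb E\Big[\sqrt\Lambda\,\exp\Big(\tfrac12\sum_sd_s^2\Big)\Big]\le1.$$

Apply Markov's inequality and a union bound. With probability at least $1-e^{-u}$, every candidate with $\log\Lambda\ge-C$ satisfies $\sum_sd_s^2\le C(H+u)$.

Next fix $1\le j<k$, and divide the steps into $j$ classes according to $t\bmod j$. Within a class, $Y_s=d^2_{s+j}\in[0,1]$ is known by the next step of the class. Also $\mathbb E[e^{-Y_s}\mid\mathcal F_s]\le\exp(-\mathbb E[Y_s\mid\mathcal F_s]/2)$. So with probability at least $1-e^{-v}$, the sums over that class satisfy

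$$\sum\mathbb E[Y_s\mid\mathcal F_s]\le2\sum Y_s+2v.$$

Take $v=C(H+u)$ and a union bound over all candidates, all $j$ and all classes. For the candidate above, this gives

$$\sum_s\mathbb E[d_{s+j}^2\mid\mathcal F_s]\le C(j+1)(H+u)\qquad\text{for all }j\ge0.$$

By the Cauchy–Schwarz inequality, $R_s^2\le C\sum_j\gamma^j\,\mathbb E[d_{s+j}^2\mid\mathcal F_s]$. Summing over $s$ proves the lemma. ∎

**Proof of Theorem 4.1.** Take the candidate of Lemma C.1 and put $\delta=\beta'-\beta^*$. We show that each $\delta_a$ is nearly an average of the entries of $\delta$.

Fix a step $s$ with item $a$, and a bridge $(x,P^0,P^1)$. We compare an imaginary item of difficulty $x$ under the truth with one of difficulty $x+\delta_a$ under the candidate. For a history $h$, put

$$F_h=\int\sigma(\theta-x)\,dG^*_h,\qquad F'_h=\int\sigma(\theta-x-\delta_a)\,dG'_h,\qquad E_h=F'_h-F_h.$$

The numbers $F_h$, $F'_h$ and all predicted probabilities are bounded away from $0$ and $1$.

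*One step along a route.* Let $q,q'$ be the predictions for an item $b$ after $h$. Integrating (3) gives

$$\begin{aligned}
F_h&=q+(1-q)\big(1-e^{x-\beta^*_b}\big)F_{h,b,0},\\
1-F_h&=1-q+q\big(1-e^{\beta^*_b-x}\big)(1-F_{h,b,1}).
\end{aligned}$$

The candidate satisfies the same identities with $x-\beta^*_b$ replaced by $x-\beta^*_b+\delta_a-\delta_b$. If $\beta^*_b\ge x$, subtracting the two versions of the first identity gives

$$E_h=(1-q)\Big[\big(1-e^{x-\beta_b^*}\big)E_{h,b,0}+e^{x-\beta^*_b}\big(1-e^{\delta_a-\delta_b}\big)F'_{h,b,0}\Big]+O(|q-q'|).$$

If $\beta_b^*<x$, the second identity gives

$$E_h=q\Big[\big(1-e^{\beta_b^*-x}\big)E_{h,b,1}+e^{\beta^*_b-x}\big(e^{\delta_b-\delta_a}-1\big)(1-F'_{h,b,1})\Big]+O(|q-q'|).$$

Let $h^+$ extend $h$ by $b$ and the response that the bridge prescribes. Both cases have the form

$$E_h=g\,E_{h^+}+\lambda(\delta_b-\delta_a)+O(|q-q'|),\qquad1/C\le\lambda\le C.\tag{8}$$

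Here $g$ is the true predicted probability of the prescribed response, multiplied by $1-e^{-|\beta_b^*-x|}\in[0,\gamma]$.

*Joining the two routes.* Now let $h$ be the history before step $s$. Integrating (2) gives

$$e^{\beta_a^*-x}q_s(1-F_{h,a,1})=(1-q_s)F_{h,a,0}.$$

The candidate satisfies this with the same exponential factor, because its imaginary item was shifted by $\delta_a$. Subtracting yields

$$\alpha_1E_{h,a,1}+\alpha_0E_{h,a,0}=O(d_s),\tag{9}$$

where $\alpha_1=e^{\beta_a^*-x}q_s$ and $\alpha_0=1-q_s$ lie in $[1/C,C]$.

Expand both terms of (9) along their routes using (8). Let $b^y_j$ be the $j$-th item of $P^y$, and let $d^y_j$ be the prediction error there. Let $\Gamma^y_j$ be the product of the $j-1$ preceding factors $g$. Since $|E|\le1$ at the ends of the routes,

$$\Big|\sum_{y,j}\alpha_y\Gamma^y_j\lambda^y_j\big(\delta_{b^y_j}-\delta_a\big)\Big|\le C\Big(d_s+\sum_{y,j}\Gamma^y_jd^y_j+\text{defect}\Big).\tag{10}$$

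The factor $\Gamma^y_j$ is at most $\gamma^{j-1}$ times the probability of the first $j-1$ prescribed responses. Since $\nu_s$ is dominated by the policy, its mass is at most one, and

$$\int\Gamma^y_jd^y_j\,d\nu_s\le\gamma^{j-1}\mathbb E[d_{s+j}\mid\mathcal F_s,X_s=y]\le C\gamma^j\,\mathbb E[d_{s+j}\mid\mathcal F_s].$$

*Averaging.* Define a stochastic matrix $K'$ by normalizing the rows of

$$\mathbb E_a\sum_{y,j}\alpha_y\Gamma^y_j\lambda^y_j\,\mathbb 1\{b^y_j=b\}.$$

Since $\Gamma^y_1=1$ and $0\le\Gamma^y_j\le\gamma^{j-1}$, the row sums before normalization lie in $[1/C,C]$. The terms with $j=1$ give $K'\ge K/C$, and (R2) gives $K'(a,b)\le C\mu_b$. Averaging (10) under $\mathbb P_a$ shows that

$$\delta=K'\delta+e,\qquad|e_a|\le\frac C{D_a}\sum_{s:\,a_s=a}R_s+C\chi_a,$$

where the sum runs over steps with $t\le k_0$. By the Cauchy–Schwarz inequality, (R1) and Lemma C.1,

$$\|e\|_\mu\le C\sqrt{(H+u)/W}+C\|\chi\|_\mu.$$

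Put $f=K'\delta$. Then $f=\frac12(I+K')f+\frac12K'e$, and $\|K'e\|_\infty\le C\|e\|_\mu$. Apply Lemma A.1 to the constant sequence $f^t=f$ and let $t\to\infty$. This gives $\operatorname{osc}(f)\le C\|e\|_\mu$.

Since $\delta=f+e$, we obtain $\operatorname{dist}_\mu(\beta',\beta^*)\le C\|e\|_\mu$. The theorem follows from $\|\beta'-\hat\beta\|_\infty\le1/(nk)$. ∎
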